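\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
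\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal controls for non-degenerate G-SDEs]{On the Existence of Optimal Controls for Non-degenerate G-SDEs after a Small Perturbation of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study controlled G-SDEs in any dimension, with bounded coefficients that are Lipschitz in the state, bounded continuous costs, a compact action set and an uncontrolled, uniformly non-degenerate diffusion. Contrary to a statement of Redjil and Choutri, an optimal relaxed control adapted to the noise need not exist. We prove that there is one continuous function $c$ of time and action such that, for every $\eps>0$, adding $\eps c$ to the running cost yields an optimal \emph{strict} feedback control. No convexity is needed. The same $c$ serves all such problems in which the $d\langle B\rangle$-term is uncontrolled and the drift and running cost are Lipschitz in the state and H\"older in time and action. If the $d\langle B\rangle$-term is controlled, an optimal relaxed feedback control exists for a dense $G_\delta$ set of running costs, provided that the coefficients are H\"older in time and the volatility set is semialgebraic.
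\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A controller who does not know the volatility of the noise may judge a policy by its worst expected cost over all plausible volatilities. The resulting models are typically mutually singular, and a single policy has to serve in all of them. Two tools for such problems are the $G$-expectation of Peng \cite{Pe} and the quasi-sure analysis of Denis and Martini \cite{DM}. They are linked by the representation, due to Denis, Hu and Peng \cite{DHP}, of the $G$-expectation as a supremum over a family $\cP$ of martingale laws.

We consider a system driven by a $G$-Brownian motion $B$,
\[
dX_t=b(t,X_t,u_t)\,dt+\gamma(t,X_t,u_t)\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t,
\]
and ask whether the cost
\[
J(u)=\sup_{\PP\in\cP}\E^{\PP}\Big[\int_0^Tf(t,X_t,u_t)\,dt+h(X_T)\Big]
\]
has a minimizer in the class $\cU$ of controls that are adapted to the noise and take values in a compact set $U$. Optimality conditions and dynamic programming for such problems can be found in \cite{BMOP,HJ,LH}. Under a single probability, the classical way to obtain a minimizer is to allow measure-valued, or relaxed, controls and to let the probability space vary \cite{ENJ}; see \cite{Ko} for relaxed dynamics on a fixed extension. Redjil and Choutri \cite{RC} introduced a class $\cR$ of relaxed controls on the canonical space of $B$. For bounded Lipschitz coefficients and bounded continuous costs, their main theorem states that
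\begin{equation}\label{RCclaim}
\inf_{u\in\cU}J(u)=\inf_{\mu\in\cR}J(\mu)=J(\hat\mu)\quad\text{for some }\hat\mu\in\cR .
\end{equation}
Their approach was later carried over to neutral equations \cite{EBRK} and to equations with jumps \cite{BRK}.

The attainment in \eqref{RCclaim} does not hold in that generality. The argument in \cite{RC} excludes that $J\ge\inf J+\eps$ on all of $\cR$, and this does not produce a minimizer. Theorem \ref{thm:no} gives a smooth running cost, convex in $u$, for which the system $dX=u\,dt+dB$ has no optimal relaxed control. The example works in every dimension $d\ge2$ and for every non-degenerate $G$ that is not linear.

The aim of this paper is to prove \eqref{RCclaim}, with a stronger conclusion and in every dimension, after an arbitrarily small change of the running cost. We assume that the diffusion is uniformly non-degenerate, as it is in the example.

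Our main result is Theorem \ref{thm:univ}. It gives a dense $G_\delta$ set of continuous functions $c(t,u)$ such that, for every $\eps>0$, the problem with running cost $f+\eps c$ satisfies
\[
\min_{u\in\cU}J(u)=\min_{\mu\in\cR}J(\mu).
\]
Here $\gamma$ must not depend on $u$, and $b,f$ are Lipschitz in $x$ and, say, H\"older in $(t,u)$. The optimal control is strict, although nothing is assumed to be convex. It is a Markov feedback and it belongs to Peng's space $M^2_G$. The perturbation does not involve the state, and it is universal: it does not depend on the dimension, on $G$, on the coefficients, on the costs or on the initial point.

Theorem \ref{thm:gen} treats running costs that are merely continuous, and also a controlled $\gamma$. It shows that \eqref{RCclaim} holds, with a feedback control in $M_G^2$, for a dense $G_\delta$ set of bounded continuous $f$. When $\gamma$ is controlled, we require coefficients that are H\"older in time and a semialgebraic volatility set, such as a polytope or a matrix interval. We prove no existence result for degenerate diffusions.

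The difficulty is that an optimal feedback is in general only measurable. For Brownian noise the closed-loop equation still has a strong solution, by Veretennikov's theorem \cite{Ve}. Our example shows that this is lost under volatility uncertainty. We recover stability by making the \emph{cost} chatter. If a small, rapidly varying term is added to the Hamiltonian, then on time average the minimizer becomes a Lipschitz function of the Hamiltonian, up to an arbitrarily small error.

Several ingredients have precedents. Smoothing a discontinuous nonlinearity by a fast signal is known as dithering \cite{ZS}, and regularization of differential equations by irregular paths is studied in \cite{CG}. The stability of a randomly perturbed minimizer underlies the method of Hannan and of Kalai and Vempala \cite{KV}. Category arguments for uniqueness go back to Orlicz, and were applied to It\^o equations in \cite{He,BMO}; there the coefficients are perturbed directly, whereas here only the cost may change. We use maximal functions as in \cite{CDL}. The example is modelled on that of Tsirelson \cite{Ts}, and it uses alternating shear flows to separate nearby solutions, as Hess-Childs and Rowan \cite{HR} do for Brownian noise and drifts of negative regularity. An equation without a strong solution that arises from a volatility control problem is studied in \cite{CR}.

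Section 2 lists the known results that we use. Section 3 defines the relaxed controls and proves the dithering lemma. The theorems are stated in Section 4, where the two existence results are proved. Section 5 contains the example.

\section{Preliminaries}

We write $A:M=\tr(AM)$ for symmetric matrices, $\|\cdot\|$ for supremum norms, and $C$ for constants that may change from line to line. A \emph{cylinder} is a set $Q=[0,T']\times\{x\in\R^n:|x|\le R\}$ with $T'<T$.

\subsection{G-expectation and its dual representation}
Let $\Omega$ be the space of continuous paths $[0,T]\to\R^d$ starting at $0$, with canonical process $B$ and raw filtration $\FF=(\cF_t)$. Let $\Sigma$ be a nonempty compact convex set of nonnegative symmetric $d\times d$ matrices, and put $G(A)=\frac12\max_{a\in\Sigma}a:A$. Let $\cP$ be the set of laws under which $B$ is a martingale with $d\langle B\rangle_t=a_t\,dt$ and $a_t\in\Sigma$. This set is convex, and the $G$-expectation equals $\sup_{\PP\in\cP}\E^{\PP}$; see \cite{DHP,DNS}. The space $M_G^2$ is the completion of the step processes with bounded Lipschitz cylindrical coefficients for the norm $(\sup_{\PP}\E^{\PP}\int_0^T|\eta_t|^2dt)^{1/2}$. Solutions of G-SDEs with bounded continuous coefficients that are Lipschitz in the state belong to $M_G^2$, and so do bounded Lipschitz functions of $(t,X_t)$ for such solutions $X$ \cite{Pe}.

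The following consequence of pathwise stochastic calculus is standard \cite{Ka,STZ}. It holds because the Riemann sums and Picard iterates involved converge in $L^2(\PP)$ uniformly in $\PP$, so that one subsequence converges almost surely under every $\PP$.

\begin{lemma}\label{lem:agg}
The density $a$ can be chosen $\FF$-progressive, $\Sigma$-valued and independent of $\PP$. Let $\sigma(t,x)$ be continuous and $\theta(t,\omega,x)$ be $\FF$-progressive, both bounded and uniformly Lipschitz in $x$. Then one $\FF$-progressive process solves $dX=\theta(t,X)dt+\sigma(t,X)dB$, $X_0=x$, under every $\PP\in\cP$.
\end{lemma}

\subsection{Non-degenerate It\^o processes}
Fix $K$, and consider all continuous semimartingales $X_t=x+\int_0^t\theta_sds+N_t$ in $\R^n$ with $|x|\le K$, $|\theta|\le K$ and $K^{-1}I\,dt\le d\langle N\rangle_t\le KI\,dt$. Their $\frac13$-H\"older norms have uniformly bounded moments. They satisfy Krylov's estimate
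\begin{equation}\label{krylov}
\E\int_0^T|g(t,X_t)|\,dt\le C\|g\|_{L^{n+1}},
\end{equation}
and It\^o's formula holds for functions in $W^{1,2}_{n+1}(Q)$ up to the exit time from $Q$; see \cite[Sections 2.3 and 2.10]{K1}. In particular, if uniformly bounded Borel functions $g_k$ tend to $0$ in measure on every cylinder, then
\begin{equation}\label{krylov2}
\sup_X\ \E\int_0^T|g_k(t,X_t)|\,dt\longrightarrow0 .
\end{equation}

\subsection{Uniformly parabolic equations}
Let $U$ be a compact metric space. Let $A(t,x,a)$, $\beta(t,x,u,a)$ and $f(t,x,u)$ be bounded and continuous, with $A$ uniformly positive definite. We extend them to $t<0$ by their values at $t=0$, and consider
\begin{equation}\label{pde}
\partial_tv+\max_{a\in\Sigma}\min_{u\in U}\big\{A(t,x,a):D^2v+\beta(t,x,u,a)\cdot Dv+f(t,x,u)\big\}=0 .
\end{equation}
The operator is convex in $D^2v$ and Lipschitz in $Dv$. We use three known facts.

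\begin{itemize}
\item[(P1)] On $(-1,T)\times\{|x|<R\}$, with continuous terminal and lateral data, \eqref{pde} has a continuous viscosity solution \cite{CKLS}. Viscosity solutions lie in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$ and solve \eqref{pde} almost everywhere. Their interior $W^{1,2}_p$ norms are at most $C(\|v\|+\|f\|)$, with $C$ independent of $f$ \cite{Wa,CKS}.
\item[(P2)] On an open set where $A,\beta,f$ are H\"older in $(t,x)$, uniformly in $(u,a)$, solutions are of class $C^{1,2}$. This is the Schauder theory for convex equations \cite{Wa}, applied after freezing the H\"older function $Dv$.
\item[(P3)] Let $\tilde A(t,x)$ be Borel, bounded and uniformly positive definite, and let $O'\Subset O$ be bounded open sets. There are $q>0$ and $C$, depending only on these bounds and sets, such that every $w\in W^{1,2}_{n+1}(O)$ satisfies
\[
\int_{O'}|D^2w|^q\le C\big(\|w\|+\|\partial_tw+\tilde A:D^2w\|_{L^{n+1}(O)}\big)^q .
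\]
This is the parabolic form of Lin's estimate; see \cite{Wa} and \cite[Chapter 9]{K2}.
\end{itemize}

Let $h$ be bounded and continuous. By a \emph{solution} of \eqref{pde} with terminal value $h$ we mean a bounded continuous $v$ on $[0,T]\times\R^n$ with $v(T,\cdot)=h$, which lies in $W^{1,2}_p(Q)$ for all cylinders $Q$ and all $p<\infty$ and satisfies \eqref{pde} almost everywhere.

A solution exists. To see this, apply (P1) with boundary data $h$ and let $R\to\infty$ along a subsequence. The approximations are bounded by $\|h\|+(T-t)\|f\|$. Continuity at $(T,x_0)$ follows from the barriers $h(x_0)\pm(\eps+C_\eps\psi(x-x_0)+C'_\eps(T-t))$, where $\psi(x)=|x|^2/(1+|x|^2)$. By Sobolev embedding, on each cylinder this solution satisfies
\begin{equation}\label{holder}
|Dv|\le C,\qquad |Dv(t,x)-Dv(t',x')|\le C\big(|t-t'|^{1/4}+|x-x'|^{1/2}\big),
\end{equation}
where $C$ depends on $f$ only through a bound for $\|f\|$.

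\section{The space of relaxed controls and the dithering lemma}

Let $(U,d_U)$ be a compact metric space and $\cM(U)$ the compact space of probability measures on it. When a measure replaces the argument $u$ of a function, we mean the integral of the function against that measure.

\begin{definition}[Relaxed control]
A relaxed control is an $\cM(U)$-valued process $\mu$ which, for every $\PP\in\cP$, agrees $dt\otimes\PP$-a.e.\ with an $\FF$-progressive process. We write $\cR$ for the set of relaxed controls and $\cU$ for the subset of strict controls, those of the form $\mu_t=\delta_{u_t}$. We say that $\mu$ is \emph{of class $M_G^2$} if it is $\FF$-progressive and $\int\varphi\,d\mu_\cdot\in M^2_G$ for all $\varphi\in C(U)$.
\end{definition}

The controls of \cite{RC} are progressive for the universal filtration. They belong to $\cR$ and include all $\FF$-progressive controls. Our optimal and nearly optimal controls are $\FF$-progressive, while our lower bounds and our example apply to all of $\cR$. Thus all results below also hold for the classes of \cite{RC}.

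A \emph{modulus} is a continuous nondecreasing function $\varpi$ with $\varpi(0)=0$ and $\varpi(s)\ge s^{1/8}$. A function $g(t,x,u)$ is \emph{$\varpi$-regular} if, for each $R$,
\[
|g(t,x,u)-g(t',x,u')|\le C_R\,\varpi\big(|t-t'|+d_U(u,u')\big),\qquad |x|\le R.
\]
Any finitely many bounded continuous functions are $\varpi$-regular for some $\varpi$. The single modulus $s^{1/8}+1/\log(e+1/s)$ serves for all H\"older functions. Given $\varpi$, we metrize $\cM(U)$ by
\[
\rho(m,m')=\sup\Big\{\int\varphi\,d(m-m'):\ |\varphi|\le1,\ |\varphi(u)-\varphi(u')|\le\varpi(d_U(u,u'))\Big\}\le 2 .
\]

Let $\cZ$ be the space of continuous functions $z(u,a)$ on $U\times\Sigma$ that are affine in $a$, with the supremum norm. It contains $C(U)$. Put
\[
\Psi_z(m)=\max_{a\in\Sigma}z(m,a),\qquad \val(z)=\min_{m\in\cM(U)}\Psi_z(m),\qquad \gap(z,m)=\Psi_z(m)-\val(z).
\]
By the minimax theorem, $\val(z)=\max_a\min_uz(u,a)$. The function $\val$ is $1$-Lipschitz. The function $\gap$ is nonnegative, jointly continuous, $2$-Lipschitz in $z$, and unchanged when a constant is added to $z$. If $z(u,a)=\zeta(u)+\theta(a)$, then $\gap(z,\cdot)=\gap(\zeta,\cdot)$, and this function vanishes at some Dirac mass.

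We first show that minimizers depend on $z$ in a Lipschitz way after averaging over a perturbation.

\begin{lemma}\label{lem:finite}
Let $U$ have $k$ points, and let $\nu$ be the uniform law on $[0,\eps]^k\subset C(U)$. For each $z\in\cZ$ and a.e.\ $y\in\R^k$, the function $\Psi_{z+y}$ has a unique minimizer $m(z,y)$. There is $L$ such that
\[
\int|m(z,y)-m(z',y)|_{\ell^1}\,\nu(dy)\le L\|z-z'\|
\]
for all $z,z'\in C(U)$. If $\Sigma$ is semialgebraic, there is such an $L$ for all $z,z'\in\cZ$.
\end{lemma}

\begin{proof}
The function $\phi_z(y)=\val(z+y)=\min_m\{\Psi_z(m)+m\cdot y\}$ is concave and Lipschitz, and every minimizer is a supergradient. So the minimizer is unique and equals $\nabla\phi_z(y)$ wherever this gradient exists.

Put $g=\phi_z-\phi_{z'}$, so that $|g|\le\|z-z'\|$. In both cases of the statement, $g(y)$ is a semialgebraic function of the finite-dimensional variable $(z,z',y)$, by the Tarski--Seidenberg theorem. Hence the sets of $(z,z',y)$ where $\partial_{y_i}g$ exists and is positive, or exists and is negative, are semialgebraic. The fibres of a semialgebraic set have a uniformly bounded number of connected components \cite[Chapter 3]{vdD}. Thus on any line in the direction $y_i$ these two sets together consist of at most $N_0$ intervals or points, with $N_0$ independent of $z$, $z'$ and the line. On each interval $g$ is monotone, so the integral of $|\partial_{y_i}g|$ along the line is at most $2N_0\|z-z'\|$. Fubini's theorem gives the claim with $L=2kN_0/\eps$.
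\end{proof}

We now replace the average over $y$ by an average over time. For $c\in C([0,T]\times U)$ write $c_t=c(t,\cdot)$, and put
\[
\delta(L)=\exp\big(-e^{L^2}\big).
\]

\begin{definition}[Dither]
Let $\cK\subset C([0,T];\cZ)$ be compact. A function $c\in C([0,T]\times U)$ is an \emph{$L$-dither for $\cK$} if there are $\delta<\delta(L)$ and $\Lambda>0$ such that
\begin{equation}\label{dither}
\begin{aligned}
\int_0^t\rho(m_s,m_s')\,ds\le{}&\delta+L\int_0^t\|z_s-z_s'\|\,ds\\
&+\Lambda\int_0^t\big[\gap(z_s+c_s,m_s)+\gap(z'_s+c_s,m'_s)\big]ds
\end{aligned}
\end{equation}
for all $t\le T$, all $z,z'\in\cK$ and all measurable $m,m':[0,T]\to\cM(U)$.
\end{definition}

\begin{lemma}[Dithering lemma]\label{lem:dither}
Let $\cK\subset C([0,T];\cZ)$ be compact. Assume that its elements take values in $C(U)$, or that $\Sigma$ is semialgebraic. For every $L_0$, the functions that are $L$-dithers for $\cK$ for some $L\ge L_0$ form an open dense subset of $C([0,T]\times U)$.
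\end{lemma}

\begin{proof}
Changing $c$ by at most $r$ changes the right side of \eqref{dither} by at most $4\Lambda Tr$, so the set is open. To prove density near $c^0$ we replace $\cK$ by $\cK+c^0$. It then suffices to find a dither with $\|c\|\le2\eps$, for a given $\eps>0$.

\emph{Step 1: reduction to finitely many actions.} The set $\cK^*=\{z_t:z\in\cK,\ t\le T\}$ is compact in $\cZ$. Choose a modulus $\lambda$ with $|z(u,a)-z(u',a)|\le\lambda(d_U(u,u'))$ for all $z\in\cK^*$. Choose a finite set $U_0=\{u_1,\dots,u_k\}$ with $\min_i2\lambda(d_U(u,u_i))\le\eps$ for all $u\in U$. For $y\in Y=[0,\eps]^k$ put
\[
c^y(u)=\min_i\big\{y_i+2\lambda(d_U(u,u_i))\big\}\in[0,2\eps].
\]
This function is continuous in $(y,u)$. Let $\pi(u)$ be the first $u_i$ at which the minimum is attained. Denote by $\Psi^0$ and $\val^0$ the objects defined with $U_0$ in place of $U$. For $z\in\cK^*$ we have $\val(z+c^y)\le\val^0(z+y)$, because $c^y(u_i)\le y_i$. By the choice of $\lambda$ we also have
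\[
\Psi_{z+c^y}(m)\ge\Psi^0_{z+y}(m\circ\pi^{-1})+\int\lambda\big(d_U(u,\pi(u))\big)\,m(du).
\]
Hence every minimizer $m$ of $\Psi_{z+c^y}$ satisfies $\pi(u)=u$ for $m$-a.e.\ $u$, and minimizes $\Psi^0_{z+y}$. By Lemma \ref{lem:finite}, this minimizer $m(z,y)$ is unique for $\nu$-a.e.\ $y$, and there is $L\ge L_0$ with
\begin{equation}\label{avg}
\int\rho\big(m(z,y),m(z',y)\big)\,\nu(dy)\le L\|z-z'\|,\qquad z,z'\in\cK^*.
\end{equation}
Fix this $L$ and put $\delta=\delta(L)/2$.

\emph{Step 2: approximate minimizers.} On $\cK^*\times\cK^*\times Y$ define
\[
g_\Lambda(z,z',y)=\max_{m,m'}\big\{\rho(m,m')-\Lambda\gap(z+c^y,m)-\Lambda\gap(z'+c^y,m')\big\}.
\]
These functions are continuous and take values in $[0,2]$. As $\Lambda\uparrow\infty$ they decrease, by compactness of $\cM(U)$, to the maximum of $\rho(m,m')$ over pairs of exact minimizers. Let $\bar g_\Lambda=\int g_\Lambda\,d\nu$. By \eqref{avg}, the continuous functions $(\bar g_\Lambda(z,z')-L\|z-z'\|)^+$ decrease to zero. By Dini's theorem we may fix $\Lambda$ so that
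\[
\bar g_\Lambda(z,z')\le L\|z-z'\|+\frac{\delta}{2T}\qquad\text{on }\cK^*\times\cK^*.
\]

\emph{Step 3: chattering.} There are continuous paths $y^l:[0,T]\to Y$ such that $\delta_{y^l_s}(dy)\,ds\to\nu(dy)\,ds$ weakly. Indeed, one can take the step functions of the classical chattering lemma and replace their jumps by short linear pieces. The functions $(s,y)\mapsto g_\Lambda(z_s,z'_s,y)$, with $z,z'\in\cK$, form a compact subset of $C([0,T]\times Y)$. Therefore, for $l$ large,
\[
\int_0^tg_\Lambda(z_s,z'_s,y^l_s)\,ds\le\int_0^t\bar g_\Lambda(z_s,z'_s)\,ds+\frac\delta2\qquad\text{for all }t\le T,\ z,z'\in\cK .
\]
The uniformity in $t$ holds because both integrals are $2$-Lipschitz in $t$. By the definition of $g_\Lambda$, the function $c_s=c^{y^l_s}$ satisfies \eqref{dither}.
\end{proof}

\section{G-relaxed and strict stochastic optimal control}

For $\mu\in\cR$ and $x\in\R^n$, the state $X=X^\mu$ solves, under each $\PP\in\cP$,
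\begin{equation}\label{sde}
dX_t=b(t,X_t,\mu_t)\,dt+\gamma(t,X_t,\mu_t)\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t,\qquad X_0=x.
\end{equation}
Here $b$ takes values in $\R^n$, $\sigma$ in $\R^{n\times d}$, and $\gamma$ in the linear maps from symmetric $d\times d$ matrices to $\R^n$. The total drift is $\beta(t,X_t,\mu_t,a_t)$, where $\beta(t,x,u,a)=b(t,x,u)+\gamma(t,x,u)a$. The cost is
\[
J(\mu)=\sup_{\PP\in\cP}J^{\PP}(\mu),\qquad J^{\PP}(\mu)=\E^{\PP}\Big[\int_0^Tf(t,X_t,\mu_t)\,dt+h(X_T)\Big].
\]

\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(H1)] $b,\gamma,\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(t,u)$.
\item[(H2)] $h$ is bounded and continuous, and $f$ belongs to the Banach space $\cC$ of bounded continuous functions on $[0,T]\times\R^n\times U$.
\item[(H3)] $\sigma(t,x)\,a\,\sigma(t,x)^*$ is positive definite, uniformly in $(t,x)$ and $a\in\Sigma$.
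\end{itemize}
The first two are the assumptions of \cite{RC}. All three are in force in this section.

We call the problem \emph{solvable} if there is a Borel map $\hat m:[0,T]\times\R^n\to\cM(U)$ with the following property. For every initial point there is a control $\hat\mu$ of class $M_G^2$ such that $\hat\mu_t=\hat m(t,X^{\hat\mu}_t)$ and
\[
J(\hat\mu)=\min_{\mu\in\cR}J(\mu)=\inf_{u\in\cU}J(u).
\]
We call it \emph{strictly solvable} if, in addition, the values of $\hat m$ are Dirac masses. Then $\hat\mu\in\cU$, and the last infimum is attained too.

\begin{theorem}\label{thm:univ}
Fix $T$, $U$ and a modulus $\varpi$. There is a dense $G_\delta$ set $\cD\subset C([0,T]\times U)$, depending on nothing else, with the following property. Let $n,d,\Sigma,b,\gamma,\sigma,f,h$ satisfy {\rm(H1)--(H3)}. Suppose that $\gamma$ does not depend on $u$, that $b$ and $f$ are $\varpi$-regular, and that $f$ is locally Lipschitz in $x$ uniformly in $(t,u)$. Then, for every $c\in\cD$ and every $\eps>0$, the problem with running cost $f+\eps c$ is strictly solvable.
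\end{theorem}

\begin{theorem}\label{thm:gen}
Fix $\Sigma,b,\gamma,\sigma,h$ as in {\rm(H1)--(H3)}.
\begin{itemize}
\item[(i)] If $\gamma$ does not depend on $u$, the problem is strictly solvable for all $f$ in a dense $G_\delta$ subset of $\cC$.
\item[(ii)] If $\Sigma$ is semialgebraic and $b,\gamma,\sigma$ are H\"older in $t$ uniformly in $(x,u)$, the problem is solvable for all $f$ in a dense $G_\delta$ subset of $\cC$. Here $\gamma$ may depend on $u$.
\end{itemize}
\end{theorem}

The perturbation in the first theorem and the exceptional set in the second cannot be removed.

\begin{theorem}\label{thm:no}
Let $n=d\ge2$, and let $\Sigma$ consist of positive definite matrices and have more than one element. Let $U$ be the closed unit ball of $\R^d$, and let $b=u$, $\gamma=0$, $\sigma=I$, $h=0$. There is a bounded smooth $f$, with bounded derivatives of all orders and convex in $u$, such that, for every initial point, $\inf_{\cU}J=\inf_{\cR}J=0$ and $J(\mu)>0$ for all $\mu\in\cR$.
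\end{theorem}

To prove the first two theorems we introduce a notion of well-posedness, show that it implies solvability, and then derive it from the dithering lemma. We fix $\varpi$, and with it $\rho$, so that
\begin{equation}\label{betarho}
|\beta(t,x,m,a)-\beta(t,x,m',a)|\le C_R\,\rho(m,m'),\qquad |x|\le R.
\end{equation}
This is always possible under (H1), and it holds for the modulus of Theorem \ref{thm:univ}.

Let $v=v_f$ be a solution of \eqref{pde} with $A=\frac12\sigma a\sigma^*$ and terminal value $h$. Using a Borel version of $D^2v$, define $z_f(t,x)\in\cZ$ by
\[
z_f(t,x)(u,a)=A(t,x,a):D^2v(t,x)+\beta(t,x,u,a)\cdot Dv(t,x)+f(t,x,u).
\]
Then \eqref{pde} reads $\partial_tv+\val(z_f)=0$. For a given initial point, put
\[
\Gamma_f^{\PP}(\mu)=\E^{\PP}\int_0^T1\wedge\gap\big(z_f(t,X_t),\mu_t\big)\,dt .
\]

\begin{proposition}\label{prop:ver}
We have $\inf_{\cU}J=\inf_{\cR}J=v(0,x)$. A control $\mu$ with $\Gamma^{\PP}_f(\mu)=0$ for all $\PP\in\cP$ is optimal.
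\end{proposition}

\begin{proof}
Write $z=z_f$, and let $\tau$ be the exit time of $(t,X_t)$ from a cylinder $Q$. It\^o's formula gives
\begin{equation}\label{ito}
J^{\PP}(\mu)=v(0,x)+\E^{\PP}\int_0^\tau\big[z(t,X_t)(\mu_t,a_t)-\val z(t,X_t)\big]dt+r_Q,
\end{equation}
where $r_Q=\E^{\PP}[h(X_T)-v(\tau,X_\tau)+\int_\tau^Tf\,dt]$. Since $v$ is bounded and continuous, $r_Q\to0$ as $Q$ increases to $[0,T)\times\R^n$, uniformly in $\PP$ and $\mu$. The integrand in \eqref{ito} is at most $\gap(z(t,X_t),\mu_t)$. So $J(\mu)\le v(0,x)$ whenever all the $\Gamma_f^{\PP}(\mu)$ vanish.

Let $\alpha(t,x,a)$ be a Borel minimizer of $u\mapsto\beta(t,x,u,a)\cdot Dv(t,x)+f(t,x,u)$, and let $t_k=kT/N$. By Lemma \ref{lem:agg}, the rule $u_t=\alpha(t_k,X_{t_k},a_t)$ on $[t_k,t_{k+1})$ defines recursively an $\FF$-progressive strict control. For this control the integrand in \eqref{ito} is at most $z(t,X_t)(u_t,a_t)-\min_uz(t,X_t)(u,a_t)$. The term containing $D^2v$ cancels in this difference, and the other terms are uniformly continuous on $Q\times U\times\Sigma$. Letting $N\to\infty$ and then enlarging $Q$, we get $\inf_{\cU}J\le v(0,x)$.

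It remains to show that $J(\mu)\ge v(0,x)$ for each $\mu\in\cR$. Choose a Borel $\Sigma$-valued function $\hat a$ with $\min_uz(t,x)(u,\hat a(t,x))=\val z(t,x)$. The integrand in \eqref{ito} is at least
\[
-C_Q\big(1+|D^2v(t,X_t)|\big)\,|a_t-\hat a(t,X_t)|.
\]
By the Cauchy--Schwarz inequality and \eqref{krylov}, it suffices to find laws $\PP\in\cP$ for which $\E^{\PP}\int_0^T|a_t-\hat a(t,X_t)|^2dt$ is arbitrarily small. By \eqref{krylov2} we may replace $\hat a$ here by a mollification $a^\circ$, which is Lipschitz and $\Sigma$-valued.

Start from any $\PP_0\in\cP$. Given $\PP_k$, let $\xi_k$ be an $\cF_{t_k}$-measurable version of $X_{t_k}$ under $\PP_k$. Let $\PP_{k+1}\in\cP$ agree with $\PP_k$ on $\cF_{t_k}$, and let it make $B-B_{t_k}$, after $t_k$ and conditionally on $\cF_{t_k}$, a Brownian motion with covariance $a^\circ(t_k,\xi_k)$. The average of $\PP_0,\dots,\PP_N$ lies in $\cP$. So $\mu$ has one $\FF$-progressive version valid under all these laws, and by Lemma \ref{lem:agg} so has $X$. Since $\PP_N=\PP_k$ on $\cF_{t_k}$, we have $\xi_k=X_{t_k}$ almost surely under $\PP_N$. Thus $a_t=a^\circ(t_k,X_{t_k})$ on $[t_k,t_{k+1})$ under $\PP_N$, and $\E^{\PP_N}\int_0^T|a_t-a^\circ(t,X_t)|^2dt\le C/N$.
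\end{proof}

The same proof applies at any initial time. Hence the solution $v_f$ is unique, and $\|v_f-v_{f'}\|\le T\|f-f'\|$.

\begin{definition}[Well-posed cost]
For $\eta\in(0,1)$, let $\cO_\eta$ be the set of $f\in\cC$ for which there is $r>0$ such that
\[
\Gamma_f^{\PP}(\mu)+\Gamma_f^{\PP}(\mu')\le r\quad\Longrightarrow\quad\E^{\PP}\int_0^T\rho(\mu_t,\mu'_t)\,dt\le\eta
\]
for all $\PP\in\cP$, all $\mu,\mu'\in\cR$ and every common initial point with $|x|\le1/\eta$. The elements of $\cW=\bigcap_\eta\cO_\eta$ are called \emph{well posed}.
\end{definition}

The set $\cW$ does not depend on $\varpi$, since all metrics for the compact space $\cM(U)$ are uniformly equivalent.

\begin{lemma}\label{lem:open}
Each $\cO_\eta$ is open. Hence $\cW=\bigcap_{k\ge2}\cO_{1/k}$ is a $G_\delta$ set.
\end{lemma}

\begin{proof}
Let $f_j\to f$ in $\cC$, and put $w_j=v_{f_j}-v_f$. Then $w_j\to0$ uniformly, and by \eqref{holder} also $Dw_j\to0$ uniformly on cylinders. Subtract the two equations. Since $A$ is linear in $a$ and $\Sigma$ is convex, there is a Borel $\Sigma$-valued function $\tilde a_j(t,x)$ such that
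\[
|\partial_tw_j+A(t,x,\tilde a_j):D^2w_j|\le C|Dw_j|+\|f_j-f\|\quad\text{a.e.}
\]
By (P3), $D^2w_j\to0$ in measure on cylinders, and so does $\|z_{f_j}-z_f\|$. By \eqref{krylov2}, $\Gamma^{\PP}_{f_j}(\mu)\to\Gamma^{\PP}_f(\mu)$ uniformly in $\PP$, $\mu$ and $|x|\le1/\eta$. So if $f\in\cO_\eta$ with constant $r$, then $f_j\in\cO_\eta$ with constant $r/2$ for large $j$.
\end{proof}

\begin{proposition}\label{prop:solv}
If $f\in\cW$, the problem is solvable. If moreover $\gamma$ does not depend on $u$, it is strictly solvable.
\end{proposition}

\begin{proof}
By measurable selection there is a Borel map $\hat m$ with $\gap(z_f(t,x),\hat m(t,x))=0$ for $t<T$. If $\gamma$ does not depend on $u$, then $z_f(t,x)$ is a function of $u$ plus a function of $a$, and we choose $\hat m$ with Dirac values. Extend $\hat m$ by a fixed Dirac mass for $t\notin[0,T)$, and let $m^k$ be its mollifications in $(t,x)$. They are Lipschitz in total variation, and $\rho(m^k,\hat m)\to0$ almost everywhere.

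Fix an initial point. The feedback $m^k$ turns \eqref{sde} into a G-SDE with Lipschitz coefficients. Its solution $X^k$ gives a control $\mu^k_t=m^k(t,X^k_t)$ of class $M^2_G$. By \eqref{krylov2}, $\sup_{\PP}\Gamma^{\PP}_f(\mu^k)\to0$. Since $f\in\cW$, the sequence $(\mu^k)$ is Cauchy for the pseudometric
\[
\mathbf d(\mu,\mu')=\sup_{\PP\in\cP}\E^{\PP}\int_0^T\rho(\mu_t,\mu_t')\,dt .
\]
A subsequence with summable increments converges $dt\otimes\PP$-a.e.\ for every $\PP$. Let $\hat\mu$ be its limit where the limit exists, and a fixed measure elsewhere. Then $\hat\mu$ is $\FF$-progressive and $\mathbf d(\mu^k,\hat\mu)\to0$, so $\hat\mu$ is of class $M_G^2$.

Let $\hat X$ be the state of $\hat\mu$, as given by Lemma \ref{lem:agg}. By \eqref{betarho}, the boundedness of $\beta$ and Gronwall's lemma, $\sup_{\PP}\E^{\PP}\sup_t|X^k_t-\hat X_t|^2\to0$. For every $l$,
\[
\rho\big(\mu^k_t,\hat m(t,\hat X_t)\big)\le\rho(m^k,m^l)(t,X^k_t)+C_l|X^k_t-\hat X_t|+\rho(m^l,\hat m)(t,\hat X_t).
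\]
Let $k\to\infty$ and then $l\to\infty$, using \eqref{krylov2}. We obtain $\hat\mu_t=\hat m(t,\hat X_t)$, $dt\otimes\PP$-a.e.\ for all $\PP$, and we redefine $\hat\mu$ by this formula. Then $\Gamma_f^{\PP}(\hat\mu)=0$ for all $\PP$, and Proposition \ref{prop:ver} applies.
\end{proof}

We turn to a criterion for $f\in\cO_\eta$. Given $\eta$, choose $T'<T$ with $2(T-T')\le\eta/5$. Choose $R>1/\eta$ and $M$ so large that every state process with $|x|\le1/\eta$ satisfies
\begin{equation}\label{tight}
\PP\big(\|X\|\ge R\ \text{ or }\ [X]_{1/4}\ge M\big)\le\frac{\eta}{20T}\qquad\text{for all }\PP\in\cP,
\end{equation}
where $[\,\cdot\,]_{1/4}$ is the H\"older seminorm. Let $Q_\eta$ be the cylinder with parameters $T'$ and $R$. These choices do not depend on the costs. For a continuous $\zeta:Q_\eta\to\cZ$, let $\cK(\zeta)$ be the set of paths
\[
t\mapsto\zeta(t\wedge s,\xi_{t\wedge s}),\qquad 0\le s\le T',\quad \xi\in C([0,T];\R^n),\quad\|\xi\|\le R,\quad[\xi]_{1/4}\le M.
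\]
It is compact in $C([0,T];\cZ)$, being a continuous image of a compact set.

\begin{proposition}\label{prop:crit}
Let $\zeta:Q_\eta\to\cZ$ be continuous. Suppose that for some nonnegative $g\in L^{n+1}(Q_\eta)$, for a.e.\ $t$ and all $x,x'$,
\begin{equation}\label{sob}
\|\zeta(t,x)-\zeta(t,x')\|\le\big(g(t,x)+g(t,x')\big)|x-x'|.
\end{equation}
Then there is $L_0$ with the following property. If $c$ is an $L$-dither for $\cK(\zeta)$ with $L\ge L_0$, and if $f\in\cC$ satisfies
\begin{equation}\label{samegap}
\gap\big(z_f(t,x),\cdot\big)=\gap\big(\zeta(t,x)+c_t,\cdot\big)\quad\text{for a.e. }(t,x)\in Q_\eta,
\end{equation}
then $f\in\cO_\eta$.
\end{proposition}

\begin{proof}
Let $c$ be an $L$-dither with $L\ge1$ and constants $\delta,\Lambda$, and let $f$ satisfy \eqref{samegap}. Fix $\PP$ and two controls $\mu,\mu'$, with states $X,X'$ starting from $x$, where $|x|\le1/\eta$. Put $\Delta=X-X'$.

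Let $\tau_1$ be the minimum of $T'$ and the first time $t$ at which the supremum norm of $X$ or $X'$ on $[0,t]$ reaches $R$, or one of their $\frac14$-H\"older seminorms on $[0,t]$ reaches $M$. By \eqref{tight}, $\PP(\tau_1<T')\le\eta/(10T)$.

Put $\ell_t=g(t,X_t)+g(t,X'_t)$ for $t\le\tau_1$. By \eqref{krylov} there is $M'$, depending only on $\eta$, $g$ and the bounds in (H1) and (H3), such that $\PP(\int_0^{\tau_1}\ell_t\,dt\ge M')\le\eta/(10T)$. Let $\tau_2$ be the first time at which $\int_0^{t\wedge\tau_1}\ell_s\,ds$ reaches $M'$.

Let $\tau_3$ be the first time at which
\[
\Lambda\int_0^{t\wedge\tau_1}\big[\gap(\zeta(s,X_s)+c_s,\mu_s)+\gap(\zeta(s,X'_s)+c_s,\mu'_s)\big]ds
\]
reaches $\delta(L)-\delta$. The integrand is bounded by a constant. By \eqref{samegap}, \eqref{krylov} and Markov's inequality, there is $r>0$, independent of $\PP,\mu,\mu',x$, such that $\Gamma_f^{\PP}(\mu)+\Gamma_f^{\PP}(\mu')\le r$ implies $\PP(\tau_3\le\tau_1)\le\eta/(10T)$. Assume this bound on $\Gamma_f^{\PP}(\mu)+\Gamma_f^{\PP}(\mu')$, and put $\tau=\tau_1\wedge\tau_2\wedge\tau_3$. Since $\rho\le2$,
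\begin{equation}\label{after}
\E^{\PP}\int_\tau^T\rho(\mu_t,\mu'_t)\,dt\le2(T-T')+2T\,\PP(\tau<T')\le\frac{4\eta}5 .
\end{equation}

The paths of $\zeta(t,X_t)$ and $\zeta(t,X'_t)$, stopped at $\tau_1$, lie in $\cK(\zeta)$. Applying \eqref{dither} path by path and using \eqref{sob}, we get
\begin{equation}\label{key}
\int_0^t\rho(\mu_s,\mu'_s)\,ds\le\delta(L)+L\int_0^t\ell_s|\Delta_s|\,ds,\qquad t\le\tau .
\end{equation}
In the rest of the proof, constants depend only on $T,\Sigma,b,\gamma,\sigma,\varpi,R$ and $M'$. Let $N=\int(\sigma(s,X_s)-\sigma(s,X'_s))\,dB_s$, and denote running suprema of norms by a star. By (H1), \eqref{betarho} and \eqref{key},
\[
|\Delta_t|\le C\delta(L)+N^*_t+CL\int_0^t(1+\ell_s)|\Delta_s|\,ds,\qquad t\le\tau .
\]
Gronwall's lemma, applied to each path, gives $\Delta^*_{t\wedge\tau}\le e^{CL}(\delta(L)+N^*_{t\wedge\tau})$. Doob's inequality then yields
\[
\E^{\PP}(\Delta^*_{t\wedge\tau})^2\le e^{CL}\Big(\delta(L)^2+\int_0^t\E^{\PP}(\Delta^*_{s\wedge\tau})^2ds\Big).
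\]
We apply Gronwall's lemma again and return to \eqref{key}, to find
\[
\E^{\PP}\int_0^\tau\rho(\mu_t,\mu'_t)\,dt\le\delta(L)+LM'\,\E^{\PP}\Delta^*_\tau\le\exp\big(e^{CL}-e^{L^2}\big).
\]
The constant $C$ does not depend on $L$, $c$ or $f$. Choose $L_0\ge1$ so that the right side is at most $\eta/5$ for all $L\ge L_0$. Together with \eqref{after}, this proves $f\in\cO_\eta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:univ}]
Let $\cK_N$ be the compact set of $z\in C([0,T]\times U)$ such that
\[
\|z\|\le N,\qquad|z(t,u)-z(t',u')|\le N\varpi\big(|t-t'|+d_U(u,u')\big).
\]
Let $\cD$ consist of all $c$ which, for every integer $N\ge1$, are $L$-dithers for $\cK_N$ for some $L\ge N$. On $C(U)$ the function $\gap$ does not involve $\Sigma$, so $\cD$ depends only on $T$, $U$ and $\varpi$. By Lemma \ref{lem:dither} and Baire's theorem, it is a dense $G_\delta$ set.

Take data as in the statement and $c\in\cD$. After dividing the costs by $\eps$, we may assume $\eps=1$. By Proposition \ref{prop:solv} it suffices to show that
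\begin{equation}\label{inW}
f+c\in\cW .
\end{equation}
Fix $\eta$, let $v=v_{f+c}$, and define on $Q_\eta$
\[
\zeta(t,x)(u)=b(t,x,u)\cdot Dv(t,x)+f(t,x,u).
\]
Since $\gamma$ does not depend on $u$, the difference $z_{f+c}(t,x)-\zeta(t,x)-c_t$ is a function of $a$ alone. Hence \eqref{samegap} holds for the cost $f+c$.

A continuous function $w\in W^{1}_{n+1}(\R^n)$ satisfies
\[
|w(x)-w(x')|\le C|x-x'|\big(\mathbf M|Dw|(x)+\mathbf M|Dw|(x')\big),
\]
where $\mathbf M$ is the Hardy--Littlewood maximal operator, which is bounded on $L^{n+1}$; see, for instance, \cite{CDL}. Apply this, for a.e.\ $t$, to $Dv(t,\cdot)$ multiplied by a cutoff. Since $b$ and $f$ are Lipschitz in $x$ on $Q_\eta$, we obtain \eqref{sob}.

Let $L_0$ be given by Proposition \ref{prop:crit}. By \eqref{holder}, the regularity of $b$ and $f$, and the inequality $\varpi(s)\ge s^{1/8}$, we have $\cK(\zeta)\subset\cK_N$ for some $N\ge L_0$. Since $c\in\cD$, it is an $L$-dither for $\cK(\zeta)$ with $L\ge L_0$. Thus $f+c\in\cO_\eta$, which proves \eqref{inW}.
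\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:gen}]
By Lemma \ref{lem:open} and Proposition \ref{prop:solv}, it suffices to prove that $\cW$ is dense.

(i) Using a partition of unity in $x$, we can approximate any element of $\cC$ uniformly by a function $f\in\cC$ that is locally Lipschitz in $x$ uniformly in $(t,u)$. Choose $\varpi$ so that $b$ and $f$ are $\varpi$-regular. The corresponding set $\cD$ contains functions of arbitrarily small norm, and \eqref{inW} applies.

(ii) By Baire's theorem it suffices to show that each $\cO_\eta$ is dense. Fix $f\in\cC$ and $\eps>0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $Q_\eta$, and with compact support in $[0,T)\times\R^n$. Let $Q'$ be a cylinder that is a neighbourhood of this support in $[0,T)\times\R^n$.

By local mollification, choose $f_1\in\cC$ with $\|f_1-f\|\le\eps$ which is Lipschitz in $(t,x)$ near $Q'$, uniformly in $u$. By (P2), $v_1=v_{f_1}$ is of class $C^{1,2}$ near $Q'$. Let $\tilde v$ be a mollification of $v_1$, and put $w=v_1+\chi(\tilde v-v_1)$ and
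\[
\zeta(t,x)(u,a)=A(t,x,a):D^2w+\beta(t,x,u,a)\cdot Dw+f_1(t,x,u).
\]
If $\tilde v$ is close enough to $v_1$ in $C^{1,2}(Q')$, then $|\partial_tw+\val(\zeta)|\le\eps$ on $Q'$. On $Q_\eta$ the function $w$ is smooth, so $\zeta$ is continuous there and satisfies \eqref{sob} with a constant $g$.

Take $L_0$ from Proposition \ref{prop:crit}. Since $\Sigma$ is semialgebraic, Lemma \ref{lem:dither} provides an $L$-dither $c$ for $\cK(\zeta)$ with $L\ge L_0$ and $\|c\|\le\eps$. Put
\[
e(t,x)=\partial_tw(t,x)+\val\big(\zeta(t,x)+\chi(t,x)c_t\big)\quad\text{on }Q',
\]
and $e=0$ elsewhere. This function is continuous, vanishes outside the support of $\chi$, and satisfies $\|e\|\le2\eps$. Hence $f_2=f_1+\chi c-e$ belongs to $\cC$, and $\|f_2-f\|\le4\eps$.

By construction, $w$ solves \eqref{pde} with running cost $f_2$ and terminal value $h$. By uniqueness, $v_{f_2}=w$. On $Q_\eta$ we therefore have $z_{f_2}=\zeta+c-e$, where $e$ does not depend on $(u,a)$. So \eqref{samegap} holds for $f_2$, and $f_2\in\cO_\eta$.
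\end{proof}

\begin{remark}
When $\gamma$ is controlled, the minimizers of $\Psi_{z_f}$ depend on $D^2v$, for which we have no estimate like \eqref{sob}. This is why the perturbation in Theorem \ref{thm:gen}(ii) depends on the state. We do not know whether Theorem \ref{thm:univ} holds for a controlled $\gamma$, whether $\Sigma$ needs to be semialgebraic in Theorem \ref{thm:gen}(ii), or whether either theorem holds without (H3).
\end{remark}

\section{A smooth problem with no optimal relaxed control}

\begin{proof}[\bf Proof of Theorem \ref{thm:no}]
\emph{Step 1: the cost.} Let $\bar a$ be the midpoint and $H\ne0$ the difference of two elements of $\Sigma$. There are orthonormal vectors $e,e'$ with $e^*He\ne0$ and $e'^*He'\ne0$. To find them, take two orthonormal eigenvectors of $H$, one with a nonzero eigenvalue, and rotate them in their plane; only finitely many angles are excluded. Put $e_k=e$ for even $k$ and $e_k=e'$ for odd $k$.

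Let $t_k=T/k$, let $s_k$ be the midpoint of $[t_{k+1},t_k]$, and let $l_k=t_k-s_k=T/(2k(k+1))$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi=\frac12$, and put $\chi_k(t)=\chi((t-s_k)/l_k)$. Define
\[
F(t,x)=\sum_{k\ge40}k^72^{-k}\chi_k(t)\cos(2^ke_k\cdot x)\,e_{k-1},\qquad f(t,x,u)=\exp(-t^{-2})\,|u-F(t,x)|^2,
\]
with $f=0$ at $t=0$. Then $|F|\le1$. On $[t_{k+1},t_k]$ the derivatives of $F$ of order $j$ are at most $C_j^{\,k}$, and $k\le T/t$. So $f$ is smooth with bounded derivatives. The feedback $u=F(t,x)1_{\{t\ge t_k\}}$ is Lipschitz in $x$ and has cost at most $t_k$. Hence both infima are zero.

Suppose that $J(\mu)=0$. Under each $\PP\in\cP$ we then have $\mu_t=\delta_{F(t,X_t)}$ a.e., so that
\begin{equation}\label{closed}
dX_t=F(t,X_t)\,dt+dB_t
\end{equation}
has an $\FF$-progressive solution. We exhibit a law $\PP$ under which this is impossible.

\emph{Step 2: the law.} Let $\bar\alpha_k=e_k^*\bar ae_k$. For a small fixed $\kappa>0$, the matrices
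\[
a_k(\theta)=\bar a+\frac{\bar\alpha_k}{e_k^*He_k}\Big(\frac1{1+2\kappa\cos\theta}-1\Big)H
\]
belong to $\Sigma$, and $e_k^*a_k(\theta)e_k=\bar\alpha_k/(1+2\kappa\cos\theta)$. Let $\PP\in\cP$ be the law under which the increment processes of $B$ on the intervals $[t_{k+1},s_k]$ and $[s_k,t_k]$, $k\ge1$, are independent and distributed as follows. On $[t_{k+1},s_k]$, $B$ is a Brownian motion with covariance $\bar a$. On $[s_k,t_k]$, the process $Y^k=B-B_{s_k}$ solves $dY^k=a_k(\Theta^k)^{1/2}dW$, where $\Theta^k=2^ke_k\cdot Y^k$ and $W$ is a standard Brownian motion. Put
\[
Z_k=\int_{s_k}^{t_k}\chi_k(t)\exp(\ii\Theta^k_t)\,dt .
\]
The function $(\exp(\ii\theta)-\kappa)(1+2\kappa\cos\theta)$ has mean zero. So it equals $\frac12\bar\alpha_k\psi_k''$ for a trigonometric polynomial $\psi_k$ that depends only on the parity of $k$. It\^o's formula for $\chi_k(t)\psi_k(\Theta_t^k)$ gives
\[
0=\int\chi_k'\,\psi_k(\Theta^k)\,dt+\int\chi_k\,\psi_k'(\Theta^k)\,d\Theta^k+4^k\big(Z_k-\kappa l_k/2\big).
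\]
Hence $\E^{\PP}|Z_k-\kappa l_k/2|\le C2^{-k}$, and
\begin{equation}\label{Zk}
\PP\big(|Z_k|<\kappa l_k/4\big)\le Ck^22^{-k}.
\end{equation}
The field $F$ is orthogonal to $e_k$ on $[s_k,t_k]$ and vanishes on $[t_k,s_{k-1}]$. So for $k\ge40$ a solution of \eqref{closed} satisfies
\begin{equation}\label{rec}
X_{s_{k-1}}=X_{s_k}+B_{s_{k-1}}-B_{s_k}+k^72^{-k}\,\mathrm{Re}\big(\exp(\ii2^ke_k\cdot X_{s_k})Z_k\big)\,e_{k-1}.
\end{equation}

\emph{Step 3: a small shift of the noise.} Let $S_j:\Omega\to\Omega$ add the path which is zero up to $t_{j+1}$, is linear on $[t_{j+1},s_j]$, and equals $\pi2^{-j}e_j$ afterwards. By the Cameron--Martin theorem, $\PP\circ S_j^{-1}$ is equivalent to $\PP$. The densities are bounded in $L^2(\PP)$, because $4^{-j}/l_j$ is bounded. For continuous $\xi:\Omega\to\R^d$ we have $\xi\circ S_j\to\xi$ pointwise. By approximation and the bound on the densities,
\begin{equation}\label{shift}
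\xi\circ S_j\to\xi\quad\text{in $\PP$-probability for every Borel }\xi:\Omega\to\R^d .
\end{equation}

Let $X$ be an $\FF$-progressive solution of \eqref{closed} under $\PP$, and put $X'=X\circ S_j$. For $40\le k\le j$, the process $X'$ satisfies \eqref{rec} with the same increments of $B$ and the same $Z_k$. Since $X$ is adapted, $X'_{t_{j+1}}=X_{t_{j+1}}$, and so $X'_{s_j}=X_{s_j}+\pi2^{-j}e_j$. Set
\[
\Delta_k=X'_{s_k}-X_{s_k},\qquad\vartheta_k=2^ke_k\cdot\Delta_k,\qquad q_k=|\exp(\ii\vartheta_k)-1|,\qquad\varphi_k=2^ke_k\cdot X_{s_k}.
\]
Then $q_j=2$, and for $40\le k\le j$, \eqref{rec} gives
\begin{equation}\label{theta}
\vartheta_{k-1}=2^{k-1}e_{k-1}\cdot\Delta_k+\tfrac12k^7\,\mathrm{Re}\big((\exp(\ii\vartheta_k)-1)Z_k\exp(\ii\varphi_k)\big).
\end{equation}
Since $F=0$ on $[t_{k+1},s_k]$, the vector $\Delta_k$ is $\cF_{t_{k+1}}$-measurable up to a null set. Given $\cF_{t_{k+1}}$ and $Z_k$, the phase $\varphi_k$ is Gaussian with variance $4^k\bar\alpha_kl_k$. This variance exceeds $1$ for large $k$, and then the conditional density of $\varphi_k$ modulo $2\pi$ is bounded by an absolute constant.

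\emph{Step 4: the shift is amplified.} For $y\in\R$, $\lambda\ge1$ and $0<\delta\le1$,
\begin{equation}\label{anti}
\mathrm{Leb}\big\{\varphi\in[0,2\pi]:|\exp(\ii(y+\lambda\cos\varphi))-1|<\delta\big\}\le C\sqrt\delta .
\end{equation}
Indeed, the set where $|\sin\varphi|<\sqrt\delta$ has measure at most $C\sqrt\delta$. On each of the two remaining intervals, $y+\lambda\cos\varphi$ is monotone with slope at least $\lambda\sqrt\delta$ in absolute value. The points of $[y-\lambda,y+\lambda]$ within $2\delta$ of $2\pi\mathbb Z$ form a set of measure at most $C\lambda\delta$, and \eqref{anti} follows.

If $q_k\ge k^{-4}$ and $|Z_k|\ge\kappa l_k/4$, then the amplitude $\frac12k^7q_k|Z_k|$ in \eqref{theta} is at least $1$ for large $k$. By \eqref{Zk} and \eqref{anti},
\[
\PP\big(q_k\ge k^{-4},\ q_{k-1}<(k-1)^{-4}\big)\le Ck^{-2}
\]
for all large $k\le j$, where neither $C$ nor the meaning of ``large'' depends on $j$. Fix a large $k_0$ with $\sum_{k>k_0}Ck^{-2}\le\frac12$. Since $q_j=2$, we obtain $\PP(q_{k_0}\ge k_0^{-4})\ge\frac12$ for every $j>k_0$. But \eqref{shift}, applied to $\xi=X_{s_{k_0}}$, shows that $q_{k_0}\to0$ in probability as $j\to\infty$. This contradiction proves the theorem.
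\end{proof}

\begin{remark}
If $\Sigma$ is replaced by $\{\bar a\}$, then \eqref{closed} has a strong solution by \cite{Ve}, and the infimum is attained. The failure is therefore caused by the volatility uncertainty, however small it is. The example satisfies the hypotheses of Theorem \ref{thm:univ}. So for $c\in\cD$, the cost $f+\eps c$ has an optimal strict control for every $\eps>0$, while for $\eps=0$ there is not even an optimal relaxed control.
\end{remark}

\end{document}
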